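# Randomized Uncertainty Sampling Competes with Every Adaptive Labeling Scheme in HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active inference in finite-state Hidden Markov Models (HMMs) with known parameters, where exact labels of selected hidden states are requested in order to reduce the number of misestimated states. Consider the rule that labels each state at a rate equal to its current posterior error probability and estimates each state from its posterior marginal. We prove that after time $t$ its expected error exceeds that of any adaptive scheme using $k$ labels on average by at most $Ck/t$. The constant $C$ is large but universal: it does not depend on the sequence length, the number of states, the parameters, or the observations. Hence, for $0<\varepsilon\le1$, the rule comes within a factor $1+\varepsilon$ of the competitor's error $D>0$ with $O(k/\varepsilon+k\ln_+(V_0/D))$ labels on average, where $V_0$ is the initial error. Both terms are necessary for this rule in the worst case. The same upper bounds hold for query by committee. In contrast, on suitable time-inhomogeneous chains, labeling the most uncertain state and greedily maximizing the expected error reduction both need more labels by an unbounded factor.

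## 1 Introduction

When hidden states are estimated from noisy data, one can often pay to learn a few of them exactly. The natural measure of success is the number of errors that remain. In practice the states are chosen by heuristics, such as uncertainty sampling [11], query by committee [14], or one-step expected error reduction [13]; see [2, 10] for HMMs.

Allahverdyan and Galstyan [1] asked how such heuristics relate to error reduction. They computed approximate gains of single labels in the binary symmetric HMM and found that equally uncertain states can have different value. They left general HMMs open. The standard tools do not settle the question. Guarantees for greedy selection rely on submodularity [7, 8], which the estimation error lacks in general. The classical analysis of query by committee [6] assumes a lower bound on the information gain and makes no comparison with an optimal scheme. On chains, labeling plans can be computed by dynamic programming in time cubic in the length [9], but this does not tell us how well the heuristics perform.

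Here we show that uncertainty is enough, provided that it is used as a sampling rate. For every finite-state HMM with known parameters and exact labels, and for every observation sequence, the resulting rule satisfies

$$
\mathrm{Err}(t)\le D+\frac{Ck}{t}\qquad\text{for all }t>0. \tag{1}
$$

In (1), $\mathrm{Err}(t)$ is the expected number of errors of the pointwise maximum a posteriori (MAP) estimate at time $t$. The quantities $D$ and $k$ are the expected numbers of errors and labels of an arbitrary adaptive scheme. The rule reads only one-site marginals, whereas its competitor may use the full joint law and plan any number of steps ahead.

The closest earlier result we know concerns randomly pivoted Cholesky factorization [4], which builds on [5]. It amounts to sampling a Gaussian vector in proportion to posterior variances, and its budget has the same form as our Theorem 2(a). In Gaussian models, including the one for which [12] bounds the risk of greedy selection, the posterior variances do not depend on the observed values. A competitor therefore gains nothing by adapting to them. In an HMM it can gain exponentially, for instance by binary search for a change point. Moreover, an improbable answer can multiply the remaining error by an arbitrarily large factor. Most of our proof is devoted to this last effect.

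Section 2 sets up the problem, and Section 3 reduces it to the intervals between labels. Section 4 describes the structure of the error inside such an interval. Section 5 contains the main theorems. Section 6 shows that they are sharp and compares other rules, and Section 7 discusses the results and open problems.

## 2 Active inference: the setting

### 2.1 Estimation error

Let $\mathbf x=(x_1,\dots,x_N)$ be the hidden sequence, with values in a finite alphabet. We fix the observations $\mathbf y$, and all probabilities are conditional on them. Then $\mathbf x$ is a Markov chain, in general inhomogeneous. This is the only property we use. In particular, the transition and emission probabilities may vanish and may depend on the position.

Labeling site $i$ reveals $x_i$. Given the information $\mathcal F$ collected so far, put

$$
v_i=1-\max_a \mathbb P(x_i=a\mid\mathcal F),\qquad V=\sum_{i=1}^N v_i. \tag{2}
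$$

Thus $V$ is the conditional expected number of errors of the pointwise MAP estimate. We write $V_0$ for its initial value. Since $v_i$ is a concave function of the marginal of $x_i$, it is a supermartingale as labels accumulate.

### 2.2 Competing schemes

A *scheme* requests labels one at a time, using earlier answers and a random seed $\omega$ independent of $\mathbf x$. It then stops and outputs any estimate, for example the Viterbi path. Let $Q$ be the set of sites it labels and $L$ the number of sites it gets wrong. Its parameters are

$$
k=\mathbb E|Q|,\qquad D=\mathbb EL .
$$

### 2.3 Randomized uncertainty sampling

Let the uncertainty $u_i$ be a fixed function of the current marginal of $x_i$ such that, for some $\kappa\ge1$,

$$
v_i\le u_i\le\kappa v_i. \tag{3}
$$

The *rule* draws a site with probability proportional to $u_i$, labels it, updates the marginals, and repeats. We run it in continuous time, labeling site $i$ at rate $u_i$. The clock does not change the law of the sequence of labels and only serves to decide when to stop.

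The choice $u_i=v_i$ has $\kappa=1$. Query by committee [14] examines a uniformly random site, draws two fresh posterior samples, and requests the label if they disagree there. It corresponds to $u_i=1-\sum_a\mathbb P(x_i=a\mid\mathcal F)^2$ and has $\kappa=2$.

Let $\mathcal F_t$ be the history of the rule up to time $t$, let $\mathrm{Err}(t)=\mathbb EV(t)$, and let $B(t)$ be the expected number of labels. By (3),

$$
B(t)\le\kappa\int_0^t\mathrm{Err}(s)\,ds. \tag{4}
$$

## 3 Reducing the problem to segments

A *segment* is a maximal interval $J$ of sites not yet labeled by the rule. Its error is $V_J=\sum_{i\in J}v_i$. The rule sees $\mathbf x$ only through its labels, so conditioning on $\mathcal F_t$ amounts to conditioning on the revealed values. As in [9], the segments are then independent Markov chains. The rule acts on each of them separately.

Run a competing scheme on the same $\mathbf x$, with no exchange of information. Call $J$ *visited* if $Q\cap J\ne\emptyset$, and define

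$$
X(t)=\sum_J\mathbb P(J\text{ is visited}\mid\mathcal F_t)\,V_J, \tag{5}
$$

where the sum is over the segments at time $t$.

**Lemma 1.** *(a) Given $\mathcal F_t$, the event that a segment $J$ is visited is independent of the states in $J$ and of the later evolution of the rule in $J$. (b) $V(t)\le\mathbb E[L\mid\mathcal F_t]+X(t)$. (c) $X(t)$ is a supermartingale.*

*Proof.* Until its first request in $J$, the competitor sees only $\omega$ and states outside $J$. These variables therefore determine whether $J$ is visited, which gives (a).

If $J$ is not visited, the same variables determine the competitor's estimates in $J$. Conditioning on them does not change the law of the states in $J$. So the competitor's expected number of errors in $J$ is at least $\mathbb P(J\text{ is not visited}\mid\mathcal F_t)V_J$. Summing over $J$ gives (b).

A later segment contained in $J$ can be visited only if $J$ is. By (a), the expected total error in $J$ does not increase even when we condition on $J$ being visited. This gives (c). ∎

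The lemma already yields (1) up to a logarithm, with a small constant.

**Proposition 1.** *For every scheme with $k>0$ and every $t>0$,*

$$
\mathrm{Err}(t)\le D+\frac{8k}{t}\ln\frac{2N(1+V_0t)}{k}.
$$

*Proof.* Fix a site $j$. Let $Y$ be the error of the segment containing $j$, with $Y=0$ once $j$ is labeled. A site $i$ leaves this segment when a label falls between $i$ and $j$, endpoints included. Let $Y_1$ and $Y_2$ be the contributions to $Y$ of the sites $i\le j$ and $i>j$. The drift of $Y$ is then at most $-(Y_1^2+Y_2^2)/2\le-Y^2/4$.

Put $I_j(s)=\int_0^sY$ and $a=1/t$. The process $(Y+a)\exp(I_j(s)/8-as/32)$ is a supermartingale, because

$$
-\frac{Y^2}{4}+(Y+a)\Big(\frac Y8-\frac a{32}\Big)\le-\frac{(2Y-a)^2}{32}\le0 .
$$

Hence $\mathbb Ee^{I_j(t)/8}\le2(1+V_0t)$. By Lemma 1(c) and Jensen's inequality,

$$
t\,\mathbb EX(t)\le\mathbb E\sum_{j\in Q}I_j(t)\le8k\ln\Big(\frac1k\sum_{j=1}^N\mathbb Ee^{I_j(t)/8}\Big).
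$$

Now apply Lemma 1(b). ∎

To remove the logarithm we will count the labels that fall in segments of large error. Counting cells above a threshold is a familiar device in adaptive approximation [3]. The difficulty here is that an unexpected answer can raise the error of the new segments, and this might happen again and again.

## 4 Structure of the error in a segment

We separate the error into a part that cannot be amplified much and a part that is rarely split in two.

Start with no labels and run the rule until no error is left. This takes at most $N$ *steps*, one per label. In this section and in Section 5.1, $\mathcal F$ denotes the history before a step together with the segment $J$ in which the step occurs. The labeled site $c\in J$ is independent of $\mathbf x$ given $\mathcal F$, and by (3)

$$
\frac{v_i}{\kappa V_J}\le\mathbb P(c=i\mid\mathcal F)\le\frac{\kappa v_i}{V_J},\qquad i\in J. \tag{6}
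$$

### 4.1 The decomposition

Let $a_i$ be an initially most probable value of $x_i$. These values stay fixed from now on. The process $p_i=\mathbb P(x_i\ne a_i\mid\mathcal F)$ is a martingale that starts at $v_i(0)$. Set

$$
\eta=(288\kappa)^{-2},\qquad\theta=(288\kappa^2)^{-1}. \tag{7}
$$

A site becomes *marked* as soon as $p_i\ge\eta$, possibly at the start, and remains marked forever. Let $U$ be the set of initially unmarked sites. Every currently unmarked site belongs to $U$ and has $v_i=p_i<\eta$.

For $i\in J$ define

$$
A_i=\{x_j\ne a_j\text{ for all }j\in U\cap J\text{ with }j\le i\},\qquad \ell_i=\mathbb P(A_i\mid\mathcal F).
$$

Define $\tilde A_i$ and $\tilde\ell_i$ in the same way with $j\ge i$. These events describe runs of errors that are *anchored* at the left or right end of $J$. Put

$$
b_i=\begin{cases}v_i,& i\text{ marked},\\ \mathbb P\big(\{x_i\ne a_i\}\setminus(A_i\cup\tilde A_i)\mid\mathcal F\big),& i\text{ unmarked}.\end{cases}
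$$

Let $b=\sum_{i\in J}b_i$. Let $M$ and $\tilde M$ be the sums of $\ell_i$ and of $\tilde\ell_i$ over the unmarked sites of $J$. Each term of these three sums is at most the corresponding $v_i$, and

$$
\max\{b,M,\tilde M\}\le V_J\le b+M+\tilde M. \tag{8}
$$

### 4.2 The bounded part

**Lemma 2.** *Let $w_i=2v_i(0)+\mathbf 1\{i\text{ is ever marked}\}$ and $W=\sum_iw_i$. Then $b_i\le w_i$ at every step, and $\mathbb EW\le(2+1/\eta)V_0$.*

*Proof.* By Doob's maximal inequality, site $i$ is ever marked with probability at most $v_i(0)/\eta$. This proves the second claim. The first is clear for marked sites.

Let $i$ be unmarked. For $j,j'\in U$ with $j<i<j'$, let

$$
S_{jj'}=\{x_j=a_j,\ x_{j'}=a_{j'}\},\qquad G_{jj'}=\{x_l\ne a_l\text{ for all }l\in U,\ j<l<j'\}.
$$

The events $S_{jj'}\cap G_{jj'}$ are disjoint and are contained in $\{x_i\ne a_i\}$. The event that defines $b_i$ is their union over $j,j'\in U\cap J$. For such a pair no label lies in $[j,j']$, so the Markov property gives

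$$
\mathbb P(S_{jj'}\cap G_{jj'}\mid\mathcal F)=\mathbb P(S_{jj'}\mid\mathcal F)\,\mathbb P(G_{jj'}\mid S_{jj'})\le2\,\mathbb P(S_{jj'}\cap G_{jj'}).
$$

The inequality uses $\mathbb P(S_{jj'})\ge1-2\eta\ge1/2$. Summing over the pairs gives $b_i\le2v_i(0)$. ∎

Fix a scale $\Lambda>0$. A step is of *type I* if $V_J\ge\Lambda$ and $b\ge\theta V_J$.

**Lemma 3.** *The steps of type I satisfy*

$$
\Sigma_{\rm I}:=\mathbb E\sum_{\text{type I}}\sqrt{\Lambda V_J}\le48\kappa\theta^{-2}(2+1/\eta)V_0. \tag{9}
$$

*Proof.* For any step put

$$
m=\min\Big\{\sum_{i\in J,\,i\le c}b_i,\ \sum_{i\in J,\,i\ge c}b_i\Big\}.
$$

We claim that on every trajectory, for every $z>0$, at most $3W/z$ steps have $m\ge z$. List the sites labeled in these steps as $c_1<\dots<c_n$. Whichever of $c_r,c_{r+1}$ was labeled later lay in a segment not containing the other. One of its two sums is therefore supported in $[c_r,c_{r+1}]$. By Lemma 2, this interval has $w$-weight at least $z$. Each site lies in at most two such intervals, so $(n-1)z\le2W$. Also $z\le W$ if $n\ge1$. This proves the claim.

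With $z_0=\theta\Lambda/4$ it follows that

$$
\sum_{\text{steps}}\sqrt m\,\mathbf 1\{m\ge z_0\}\le\sqrt{z_0}\,\frac{3W}{z_0}+\int_{z_0}^\infty\frac{3W}{z}\frac{dz}{2\sqrt z}=\frac{6W}{\sqrt{z_0}}. \tag{10}
$$

Now consider a step of type I. The sites $c$ for which $m\ge b/4$ carry at least half of $b$. By (6), with conditional probability at least $\theta/(2\kappa)$ we have $m\ge\theta V_J/4\ge z_0$. So this step contributes at least $\theta^{3/2}\sqrt{V_J}/(4\kappa)$, in conditional expectation, to the left side of (10). Taking expectations and using Lemma 2 gives (9). ∎

### 4.3 The anchored part

An anchored run continues beyond $c$ only if it reaches $c$, which has probability $\ell_c$. We exploit this with the increasing concave function

$$
\psi(z)=\min\{z,\sqrt{\Lambda z}\}.
$$

Let $M_<$ and $M_>$ be the contributions to $M$ of the sites to the left and to the right of $c$. Let $M^-$ and $M^+$ be the values of $M$ for the two new segments after the step, with value zero for an empty segment.

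**Lemma 4.** *At each step,*

$$
\mathbb E[\psi(M^-)+\psi(M^+)\mid\mathcal F,c]\le\psi(M_<)+\min\big\{M_>,\sqrt{\ell_c\Lambda M_>}\big\}+\gamma, \tag{11}
$$

*where $\gamma\ge0$ and $\mathbb E\sum_{\text{steps}}\gamma\le V_0$. The mirror statement holds for $\tilde M$, with a term $\tilde\gamma$.*

*Proof.* Expectations are conditional on $\mathcal F$ and $c$ until the last paragraph. To the left of $c$ the events $A_i$ do not change, and new marks only remove terms. Thus $\mathbb EM^-\le M_<$, and concavity gives $\mathbb E\psi(M^-)\le\psi(M_<)$.

To the right of $c$, the event $A_i$ is replaced by

$$
A_i^+=\{x_j\ne a_j\text{ for all }j\in U,\ c<j\le i\},
$$

and $A_i=A_c\cap A_i^+$. Put

$$
g=\mathbb P(A_c\mid\mathcal F,c,x_c),\qquad Z=\sum_i\mathbb P(A_i^+\mid\mathcal F,c,x_c),
$$

where the sum is over the sites $i>c$ of $J$ that were unmarked before the step. Then $M^+\le Z$ and $\mathbb Eg=\ell_c$. Given $x_c$, the events $A_c$ and $A_i^+$ are independent. Hence

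$$
\mathbb E[gZ]=M_>,\qquad\gamma:=\mathbb E[(1-g)Z]=\sum_i\mathbb P(A_i^+\setminus A_i\mid\mathcal F,c).
$$

Since $\psi(Z)\le Z$, we have $\mathbb E\psi(M^+)\le\mathbb E[g\psi(Z)]+\gamma$ and $\mathbb E[g\psi(Z)]\le M_>$. The Cauchy–Schwarz inequality also gives $\mathbb E[g\psi(Z)]\le\mathbb E[g\sqrt{\Lambda Z}]\le\sqrt{\ell_c\Lambda M_>}$. This proves (11).

Finally, fix $i\in U$. Until $i$ is labeled, the event $A_i$ only grows from step to step, and it stays inside $\{x_i\ne a_i\}$. So $\mathbf x$ lies in $A_i^+\setminus A_i$ for at most one step, and only if $x_i\ne a_i$. The expected total contribution of $i$ to $\sum\gamma$ is therefore at most $v_i(0)$. ∎

## 5 Active estimation of the whole chain

### 5.1 Labels in segments of large error

Call a label *$\lambda$-heavy* if it falls in a segment with $V_J\ge\lambda$ at that moment.

**Proposition 2.** *There is a constant $C_0$, depending only on $\kappa$, such that for every finite-state Markov chain and every $\lambda>0$, the expected total number of $\lambda$-heavy labels is at most $C_0V_0/\lambda$.*

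*Proof.* Take $\Lambda=\lambda/3$. A step is of *type II* if $b<\theta V_J$ and $\max\{M,\tilde M\}\ge\Lambda$. It is of *type III* if it is of neither type I nor type II. By (8),

$$
b<\theta V_J\quad\Longrightarrow\quad\max\{M,\tilde M\}\ge V_J/3. \tag{12}
$$

Thus every heavy step is of type I or II. At a step of type III we have $M,\tilde M<\Lambda$: this follows from (8) if $V_J<\Lambda$, and from the definitions otherwise.

Consider the potential

$$
\Psi=\sum_{\text{segments}}\big[\psi(M)+\psi(\tilde M)\big].
$$

It is nonnegative, and initially at most $2V_0$. A step changes only the term of its own segment. Let $d$ be the conditional expectation, given $\mathcal F$, of the change of $\Psi$ minus $\gamma+\tilde\gamma$. We bound $d$ by (11) and its mirror image.

*Type III.* Here $\psi(M)=M\ge\psi(M_<)+M_>$, and likewise for $\tilde M$. So $d\le0$.

*Type I.* The bounds $\psi(M_<)\le\psi(M)$, $\ell_c\le1$ and $M_>\le V_J$ give $d\le2\sqrt{\Lambda V_J}$.

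*Type II.* By (6), the site $c$ is marked with probability at most $\kappa b/V_J\le\kappa\theta$. If it is unmarked, then $\ell_c,\tilde\ell_c\le p_c<\eta$. So the two square-root terms together have expectation at most

$$
2(\sqrt\eta+\kappa\theta)\sqrt{\Lambda V_J}=\frac{\sqrt{\Lambda V_J}}{72\kappa}.
$$

By symmetry assume $M\ge\tilde M$. Then $M\ge V_J/3$ by (12), and $\psi(M)=\sqrt{\Lambda M}$. The sites $c$ with $M_<\le M/2$ carry at least half of $M$. By (6), one of them is chosen with probability at least $1/(6\kappa)$. In that case

$$
\psi(M)-\psi(M_<)\ge(1-2^{-1/2})\sqrt{\Lambda V_J/3}\ge\tfrac16\sqrt{\Lambda V_J}.
$$

This difference and its mirror image are always nonnegative. Therefore

$$
d\le\Big(\frac1{72\kappa}-\frac1{36\kappa}\Big)\sqrt{\Lambda V_J}=-\frac{\sqrt{\Lambda V_J}}{72\kappa}.
$$

Define $\Sigma_{\rm II}$ as in (9), with the steps of type II. Summing over all steps and using Lemma 4, we obtain

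$$
0\le\mathbb E\Psi_{\rm final}\le4V_0+2\Sigma_{\rm I}-\frac{\Sigma_{\rm II}}{72\kappa}.
$$

Together with Lemma 3, this bounds $\Sigma_{\rm I}+\Sigma_{\rm II}$ by $V_0$ times a function of $\kappa$. Each heavy step contributes at least $\lambda/\sqrt3$ to one of the two sums. ∎

### 5.2 The error bound

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, with the following property. For every finite-state HMM with known parameters, every observation sequence, every scheme with parameters $(k,D)$, and every $t>0$, the rule of Section 2.3 satisfies*

$$
\mathrm{Err}(t)\le D+\frac{Ck}{t}.
$$

*Proof.* At any time at most $|Q|$ segments are visited. The visited segments with $V_J<\lambda$ therefore contribute at most $\lambda k$ to $\mathbb EX(s)$.

For $s\ge t/2$, each visited segment lies inside a visited segment $J_0$ of time $t/2$. For each segment $J_0$ of time $t/2$, let

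$$
T(J_0)=\int_{t/2}^\infty\ \sum_{J\subseteq J_0:\ V_J\ge\lambda}V_J\,ds ,
$$

where the sum is over the segments of time $s$. A segment receives labels at rate at least $V_J$. Applying Proposition 2 to the conditional chain on $J_0$ gives

$$
\mathbb E[T(J_0)\mid\mathcal F_{t/2}]\le C_0V_{J_0}/\lambda .
$$

By Lemma 1(a), $T(J_0)$ is conditionally independent of the event that $J_0$ is visited. Using also Lemma 1(c),

$$
\frac t2\,\mathbb EX(t)\le\int_{t/2}^t\mathbb EX(s)\,ds\le\frac t2\lambda k+\frac{C_0}{\lambda}\,\mathbb EX(t/2).
$$

Choose $\lambda=8C_0/t$ and write $f(t)=t\,\mathbb EX(t)$. The last inequality becomes

$$
f(t)\le8C_0k+\tfrac12f(t/2).
$$

Since $f(t)\le Nt$, iteration gives

$$
\mathbb EX(t)\le\frac{Ck}{t},\qquad C=16C_0. \tag{13}
$$

Lemma 1(b) completes the proof. ∎

The proof of (13) is unchanged if some sites are labeled at the outset. It therefore also applies conditionally on the history at a stopping time.

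### 5.3 The number of labels

Write $\ln_+z=\max\{\ln z,0\}$.

**Theorem 2.** *In the setting of Theorem 1 the following hold.*

*(a) If $k>0$, $\Delta>0$ and $t=Ck/\Delta$, then $\mathrm{Err}(t)\le D+\Delta$ and*

$$
B(t)\le\kappa Ck\Big(1+\frac D\Delta+\ln_+\frac{V_0}{\Delta}\Big). \tag{14}
$$

*(b) Suppose that the competitor never requests more than $K\ge1$ labels, and let $0<\varepsilon,\delta<1$. With any fixed budget of at least $\lceil10^4\kappa CK/\varepsilon\rceil\,\lceil\ln(1/\delta)\rceil$ labels, the expected error of the rule is at most $(D+2\delta N)/(1-\varepsilon)$.*

*(c) Suppose that, for some $A,\alpha>0$ and every $k>0$, some scheme reaches error at most $Ak^{-\alpha}$ with at most $k$ labels on average. Then $\mathrm{Err}(t)\,B(t)^{\alpha}\le C'A$ for all $t>0$, where $C'$ depends only on $\kappa$ and $\alpha$.*

Taking $\Delta=\varepsilon D$ in (a) gives the bound in the abstract. Part (c) says that the rule attains every achievable power law, without knowing the exponent and without a logarithmic loss.

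*Proof.* For (a), insert $\mathrm{Err}(s)\le D+\min\{V_0,Ck/s\}$ into (4).

For (c), apply Theorem 1 with $k_t=(At)^{1/(1+\alpha)}$. This gives $\mathrm{Err}(t)\le(1+C)k_t/t=(1+C)Ak_t^{-\alpha}$. Then (4) gives $B(t)\le\kappa(1+C)(1+\alpha)k_t$, and (c) follows.

For (b), divide the run into phases, which are used only in the analysis. Before each phase, stop if $X\le\varepsilon V+\delta N$. Otherwise put $\tau=100CK/X$ and $n=\lceil10^4\kappa CK/\varepsilon\rceil$. End the phase after time $\tau$ or at its $n$-th label, whichever comes first.

Condition on the start of a phase. The expected number of labels within time $\tau$ is at most $\kappa\tau V\le n/100$. So the phase ends at its $n$-th label with probability at most $1/100$. On that event we use Cauchy–Schwarz and Lemma 1(c), and on its complement we use (13). This gives

$$
\mathbb E\sqrt{X_{\rm end}}\le\sqrt{X/100}+\sqrt{CK/\tau}=\tfrac15\sqrt X .
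$$

Allow at most $j=\lceil\ln(1/\delta)\rceil$ phases, and let $\sigma$ be the final time. Since $X(0)\le N$, the stopping condition still fails at $\sigma$ with probability at most $5^{-j}\delta^{-1/2}\le\delta$. Hence $\mathbb EX(\sigma)\le\varepsilon\,\mathbb EV(\sigma)+2\delta N$. By Lemma 1(b),

$$
(1-\varepsilon)\,\mathbb EV(\sigma)\le D+2\delta N.
$$

At most $jn$ labels are used by time $\sigma$, and further labels cannot increase the expected error. ∎

## 6 Comparison with lower bounds and other rules

In the following examples $u_i=v_i$. A *block* is an interval of sites that all hold the same value. Independent chains are concatenated into one inhomogeneous chain, which we regard as an HMM with uninformative observations.

### 6.1 Sharpness for the rule

*The term $k/t$.* For a block of $m$ sites holding a fair bit, one label gives $D=0$. The rule has $\mathrm{Err}(t)=\frac m2e^{-mt/2}$, which equals $1/(et)$ at $t=2/m$. Thus $C\ge1/e$.

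*The term $kD/\Delta$.* Take an integer $\rho\ge1$, $k$ such blocks with $m=5\rho$, and $n=\rho km$ independent fair bits. Labeling each block once gives $D=n/2$. Let $\Delta=km/4$. Then

$$
\mathrm{Err}(1/m)=\frac n2e^{-1/(2m)}+\frac{km}2e^{-1/2}>D+\Delta .
$$

Reaching $D+\Delta$ thus requires $t>1/m$, and then $B(t)\ge n(1-e^{-1/(2m)})\ge kD/(8\Delta)$.

*The logarithm.* Let $\xi_1,\dots,\xi_n$ be independent fair bits. For $g=1,\dots,n$, let block $g$ consist of $2^{n-g}$ sites holding $(\xi_1,\dots,\xi_g)$. The alphabet here grows with $n$. Take $k$ independent copies of this chain and $k$ further fair bits. Labeling the last site of each copy gives $D=k/2$.

Let $h$ be the largest index of a labeled block in a copy, with $h=0$ initially. That copy has $2^{n-h}-1$ undetermined sites, each with error in $[1/2,1]$. Its next label increases $h$ by $l$ with probability at most $2^{2-l}$, hence by at most $8$ on average. By Jensen's inequality,

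$$
\mathrm{Err}(t)\ge\frac k2\big(2^{\,n-8B(t)/k}-1\big).
$$

For $\Delta=D$, reaching $D+\Delta$ requires $B(t)\ge k(n-2)/8$, whereas $\log_2(V_0/\Delta)\le n+1$. So neither term of (14) can be dropped.

### 6.2 Labeling the most uncertain site

Take $n$ independent fair bits and a block of $n^2$ sites holding a bit that equals $1$ with probability $1/3$. One label gives $D=n/2$. By (14), the randomized rule reaches error $n$ with $O(\ln n)$ labels on average. Always choosing the largest $v_i$ spends the first $n$ labels on the fair bits, and leaves error $n^2/3$.

### 6.3 Maximizing the expected error reduction

Let $n$ be a multiple of $30$. Form a stretch of $n$ blocks of $n$ sites each. With probability $1-1/n$ all these blocks hold $0$. Otherwise they hold independent uniform values in $\{1,\dots,n\}$. This is a Markov chain with error $n$. A first label in it reduces the expected error by $n-(n-1)^2/n<2$.

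Append $n/30$ independent blocks of six sites, each holding a fair bit. A label in one of them gains $3$. Greedy error reduction therefore labels all the short blocks first, and its error stays at least $n$ meanwhile. However it is stopped, it needs at least $n/60$ labels on average to reach expected error $n/2$.

A competitor labels one site of the stretch. Only if the answer is nonzero does it label the other $n-1$ long blocks. It has $k<2$ and $D=n/10$. By (14), randomized uncertainty sampling reaches error $n/5$ with $O(1)$ labels on average.

### 6.4 Beyond chains

Theorem 1 fails for Markov fields on trees. Let $n\ge4$, and let a central bit $z$ equal $1$ with probability $1/n$. Attach $n$ arms, each a block of $n$ sites. If $z=0$, all arms hold $0$. If $z=1$, each arm independently holds $1$ with probability $1/n$, and $0$ otherwise. Labeling the center, and then every arm if $z=1$, gives $k=2$ and $D=0$.

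When $z=0$, the rule labels the center at rate at most $1/n$ and the arms at total rate at most $1$. Take $t=n/10$. With probability at least $(1-\frac1n)(1-\frac1{10}-\frac15)\ge\frac12$, all answers up to time $t$ are $0$, the center is unlabeled, and at least $n/2$ arms are unlabeled. The posterior probability of $z=1$ is then at least $1/(2n)$, so $V\ge1/4$. Thus $\mathrm{Err}(t)\ge1/8$, while $k/t=20/n$.

## 7 Conclusion

### 7.1 Discussion of the results

For a known finite-state HMM with exact labels, sampling in proportion to one-site uncertainty nearly matches the error of every adaptive scheme, with the overhead in labels given by (14). The bound (1) is linear in $D$ and $k$, so it can be averaged over the observations and divided by $N$. If some scheme reaches error probability $P^*$ by labeling on average a fraction $\beta$ of the sites, the rule reaches $P^*+C\beta/t$. For the binary symmetric HMM of [1], this holds uniformly in the flip probability and the noise level, with no approximation.

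### 7.2 What the results say about the heuristics

The scheme of [1] gives priority to long frustrated domains, a preference that the uncertainty of a single site cannot express. Random sampling produces a similar preference by itself, because it hits a domain at a rate proportional to the total error there. Choosing the most uncertain site loses this effect, as Section 6.2 shows. Computing the exact one-step gain restores it, but misses labels whose value lies in directing later labels, as Section 6.3 shows.

### 7.3 Open problems

Our proof gives $C$ of order $10^{15}$ for $\kappa=1$, against the lower bound $1/e$. For sequences of realistic length, Proposition 1 is the better numerical estimate. We do not know the best constant. Nor do we know whether the additive form (14) holds when both the rule and its competitor have fixed budgets.

Our rule uses pointwise MAP estimates. The proof does not cover its combination with Viterbi decoding, whose expected error can increase after a label [10]. Unknown parameters and noisy labels also need new arguments, since a label then no longer makes the segments independent.
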